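# Walrasian Equilibrium with Upper Semi-Continuous Convex Preferences: Existence for a Dense Set of Endowments and Conditions for Genericity

Claude

*Autonomous unpublished manuscript*

**Abstract:** Upper semi-continuity of preferences lets a consumer choose, but does not guarantee a Walrasian equilibrium. The literature surveyed by Khan and Uyanik fills the gap with local selection hypotheses. We show that these can be dropped if endowments may be perturbed. Consider a finite Arrow–Debreu economy with convex production and bounded feasible sets. Let preferences be complete, transitive, non-satiated, convex in Debreu's sense, and only upper semi-continuous. Then an exact equilibrium exists for a dense set of interior endowments. The set is residual if one consumer is smooth, or if every consumer has a finite marginal cost of utility. It has full measure for semi-algebraic economies and for hierarchies of concave goals. Examples show that existence can fail at some endowments, and that density can fail under mere quasi-concavity or without upper semi-continuity.

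*Mathematics Subject Classification:* 91B50, 54F45, 52A20. *JEL Classification:* C62, D51.

*Running Title:* Equilibrium with Upper Semi-Continuous Preferences

> *Natura non facit saltum.*
> Motto of Alfred Marshall's *Principles of Economics* (1890)

## 1 Introduction

The continuity postulate of Arrow and Debreu (1954) and Debreu (1959) has two halves. The first is that the bundles at least as good as a given one form a closed set. For an ordering, this says that strict preference has open fibers, the hypothesis of Yannelis and Prabhakar (1983). It ensures that a compact budget set has a best element. The second half is that the bundles no better than a given one form a closed set. It rules out jumps in welfare, such as the one at a subsistence line, and without it equilibrium can fail to exist.

Khan and Uyanik (2020) trace the profession's response to this difficulty. The response has been to assume that demand, or the correspondence of affordable improvements, has well-behaved local selections. Such assumptions concern preferences and budgets jointly, and they must hold at all prices. A consumer who attends to two basic needs before anything else violates them for an open set of endowments (Example 1).

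We ask how much of the existence theorem survives when the second half of continuity is deleted and no selection hypothesis replaces it. The other classical hypotheses, listed as (A0)–(A3) below, are kept.

1. An exact equilibrium exists for a dense set of interior endowments (Theorem 1).
2. This set is residual if one consumer is smooth, or if every consumer's marginal cost of utility is finite (Theorem 2).
3. It has full measure if the economy is semi-algebraic, or if consumers pursue concave goals in order of priority (Propositions 1 and 2).

The proof compares two dimensions. With $n$ consumers and $\ell$ goods, a fixed point argument shows that the price-supported states near the quasi-equilibria form a set of topological dimension at least $n+\ell-1$. Convexity shows that the states at which some consumer fails to optimize lie in a set of smaller dimension. The passage from a dense to a residual set needs two further arguments, one from the geometry of convex surfaces and one from Baire category.

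Section 2 presents the theory, Section 3 the applications and counterexamples, and Section 4 what remains open.

## 2 The Mathematical Contribution

We collect the results on which we rely, place the problem in the literature, and then state and prove the two theorems.

### 2.1 The Conceptual Antecedents: Hurewicz–Vaĭnšteĭn and Ewald–Larman–Rogers

All spaces are subsets of Euclidean spaces. We write $\dim$ for topological dimension, with $\dim\emptyset=-1$, and $\mathcal H^m$ for Hausdorff measure. A set is *residual* if its complement is meager. The following facts are in Hurewicz and Wallman (1941).

- **(D1)** A countable union of compact sets of dimension at most $m$ has dimension at most $m$.
- **(D2)** If $A$ is compact and $\dim A<m$, every continuous map $A\to\mathbb R^m$ is a uniform limit of continuous maps that omit $0$.
- **(D3)** If $\mathcal H^m(A)=0$, then $\dim A<m$. An $m$-dimensional subset of an $m$-sphere has non-empty interior.

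**Theorem (Vaĭnšteĭn).** *Let $f:A\to A'$ be a continuous surjection of compact sets. The sets $D_k=\{y:\dim f^{-1}(y)\ge k\}$ are $\sigma$-compact. If $\dim D_k\le m-k$ for $k=0,\dots,m+1$, then $\dim A\le m$.*

See Engelking (1995, Chapter 4). A special case is Hurewicz's inequality $\dim A\le\dim A'+\sup_y\dim f^{-1}(y)$.

**Theorem (Vietoris–Begle–Alexandroff).** *If the fibers of such an $f$ are contractible, then $\dim A'\le\dim A$.*

Indeed, $f$ induces isomorphisms in the Čech cohomology of closed pairs (Spanier 1966, Section 6.9), and cohomology determines the dimension of a finite-dimensional compactum.

For a compact convex set $S$ and a unit vector $p$, let $F(S,p)$ be the set of minimizers of $p$ on $S$.

**Theorem (Anderson–Klee 1952; Ewald–Larman–Rogers 1970).** *Let $S\subseteq\mathbb R^m$ be non-empty, compact and convex.*

*(i) For $0\le k\le m-1$, the unit vectors $p$ with $\dim F(S,p)\ge k$ form a set of $\sigma$-finite $\mathcal H^{m-1-k}$-measure.*

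*(ii) If $m\ge2$ and $S$ has interior points, the directions of the segments in its boundary form a set of $\sigma$-finite $\mathcal H^{m-2}$-measure.*

We also use Eilenberg's inequality (Federer 1969, 2.10.25): if $\Lambda\subseteq\mathbb R^a\times\mathbb R^\ell$ is $\mathcal H^{m+\ell}$-null, then its section at almost every $R\in\mathbb R^\ell$ is $\mathcal H^m$-null. Finally, analytic sets have the Baire property, and a set with that property in a product is meager exactly when residually many of its sections are meager. The latter is the Kuratowski–Ulam theorem; see Kechris (1995).

### 2.2 The State of the Art: Selections and Dispersion

Quasi-equilibria are known to exist with open fibers alone; see Florenzano (2003). For exact equilibria, He and Yannelis (2016) and Podczeck and Yannelis (2022) impose the continuous inclusion property on affordable improvements, as Reny (2016) and Carmona and Podczeck (2016) impose related conditions in games. Cornet (2020) and Khan and Uyanik (2020) impose it on excess demand or on a map derived from it. Several of these results allow non-ordered preferences, and they apply to a given endowment. Our theorems do neither, but they assume no selection property.

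The use of endowments to avoid discontinuities has precedents in models with indivisible goods or non-convex consumption sets. Mas-Colell (1977) and Yamazaki (1978) disperse endowments over a continuum of consumers. The closest precedent is a recent preprint (arXiv:2612.28499), which obtains equilibria for dense and then generic money endowments in a model with indivisibilities and budget constraints.

The generic point of view goes back to Debreu (1970). Our state space is a non-smooth version of the price-income equilibria of Balasko (1988).

### 2.3 Two Existence Theorems

There are $\ell$ goods, consumers $i=1,\dots,n$, and finitely many firms $j$, possibly none. Consumer $i$ has a complete and transitive preference $\succeq_i$ on $X_i\subseteq\mathbb R^\ell$, and shares $\theta_{ij}\ge0$ with $\sum_i\theta_{ij}=1$. Firm $j$ has production set $Y_j$. An allocation $(x,y)$ is *feasible for* $R\in\mathbb R^\ell$ if $\sum x_i-\sum y_j=R$. Put $U_i(x)=\{x'\in X_i:x'\succeq_i x\}$. We assume:

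- **(A0)** Each $X_i$ is closed and convex with non-empty interior. Each $Y_j$ is closed and convex and contains $0$. The allocations feasible for a bounded set of vectors $R$ form a bounded set.
- **(A1)** Each $U_i(x)$ is closed.
- **(A2)** If $x'\succ_i x$, then $\lambda x'+(1-\lambda)x\succ_i x$ for $0<\lambda\le1$.
- **(A3)** No consumer has a best bundle in $X_i$.

The boundedness in (A0) holds, for instance, in an exchange economy whose consumption sets are bounded below. Assumption (A2) is Debreu's convexity postulate. We assume neither monotonicity nor free disposal.

**Definition 1.** A *Walrasian equilibrium* at the endowment $e=(e_1,\dots,e_n)$ is a price $p\ne0$ and an allocation feasible for $\sum e_i$ such that each $y_j$ maximizes $p$ on $Y_j$, and each $x_i$ is a best element of
$$\Big\{x\in X_i: p\cdot x\le p\cdot e_i+\sum_j\theta_{ij}\,p\cdot y_j\Big\}.$$

Let $\Omega=\prod_i\operatorname{int}X_i$, and let $\mathcal W$ be the set of $e\in\Omega$ at which an equilibrium exists.

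**Theorem 1.** *Under (A0)–(A3), $\mathcal W$ is dense in $\Omega$.*

By (A1), each preference has an upper semi-continuous (usc) utility function (Rader 1963; Richter 1980).

**Definition 2.** Consumer $i$ is *smooth* if, whenever $U_i(x)\ne X_i$, at most one unit vector attains its minimum over $U_i(x)$ at $x$.

**Definition 3.** Consumer $i$ has a *finite marginal cost of utility* if there are a usc utility function $u_i$ and a countable set $\Delta_i\subseteq\mathbb R$ with the following property. Whenever $t\notin\Delta_i$ and $x$ minimizes $q\in\mathbb R^\ell$ on $\{u_i\ge t\}$, there is $\lambda>0$ such that
$$q\cdot(x-x')\le\lambda\,\big(t-u_i(x')\big)^+\quad\text{for all }x'\in X_i\text{ near }x.\tag{1}$$

A Cobb–Douglas consumer is smooth. Condition (1) holds for a non-satiated concave utility, by the Kuhn–Tucker theorem. It also holds if, for some direction $v$ with $X_i+v\subseteq X_i$,
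$$u_i(x'+\varepsilon v)\ge u_i(x')+c\,\varepsilon\qquad(0\le\varepsilon\le1),$$
with $c>0$ locally uniform in $x'$. This last condition places no bound on the size of the jumps of $u_i$.

**Theorem 2.** *Assume (A0)–(A3). Suppose that one consumer is smooth, or that every consumer has a finite marginal cost of utility. Then $\mathcal W$ is residual in $\Omega$. Moreover, for every $R$ outside a meager Lebesgue-null subset of $\mathbb R^\ell$, $\mathcal W$ is residual in $\{e\in\Omega:\sum e_i=R\}$.*

### 2.4 A Comparison of Dimensions: The Proof of Theorem 1

First, each $U_i(x)$ is convex. Suppose that $a,b\succeq_i x\succ_i c$ with $c$ between $a$ and $b$. By (A1) there is $c'$ strictly between $a$ and $c$ with $x\succ_i c'$. Then (A2) gives both $c'\succ_i c$ and $c\succ_i c'$, which is impossible.

Fix usc utilities $u_i>0$, using those of Definition 3 when it applies. Exponentiation makes them positive and preserves (1). Convexity and (A2) give
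$$u_i(x)\ge t,\quad u_i(x')>t\quad\Longrightarrow\quad u_i(\lambda x'+(1-\lambda)x)>t\quad(0<\lambda\le1).\tag{2}$$

**Truncation.** Both theorems are local. Fix closed balls $B_i\subseteq\operatorname{int}X_i$ of positive radius and put $B=\prod B_i$. Countably many sets $\operatorname{int}B$ cover $\Omega$. Choose $\eta>0$ so that the closed $\eta$-neighborhood of each $B_i$ lies in $X_i$. Choose a closed ball $K$ about $0$ whose interior contains these neighborhoods and all components of all allocations feasible for some $R\in\sum B_i$.

Let $\bar u_i=\max u_i(X_i\cap K)$ and $G_i=\sum_j\theta_{ij}(Y_j\cap K)$. For $0\le t_i\le\bar u_i$, define
$$C_i(t_i)=\big(\{u_i\ge t_i\}\cap K\big)-G_i,\qquad E_i(p,t_i)=\min p\cdot C_i(t_i),\qquad S(t)=\sum_iC_i(t_i).$$
Thus $E_i$ is minimum expenditure net of dividends.

The sets $C_i(t_i)$ are non-empty, compact, convex and decreasing in $t_i$. They are continuous in the Hausdorff metric: from the left by compactness, and from the right by (2). Hence $E_i$ is continuous, and it is non-decreasing in $t_i$.

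Suppose that $R\in S(t)\cap\sum B_i$. Since $\sum G_i=\sum(Y_j\cap K)$, we can write
$$R=\sum x_i-\sum y_j,\qquad u_i(x_i)\ge t_i,\quad y_j\in Y_j,\quad x_i,y_j\in\operatorname{int}K.\tag{3}$$
By (A2) and (A3), $t_i<\bar u_i$ for all $i$. If $R$ minimizes $p$ on $S(t)$, then $x_i$ minimizes $p$ on $\{u_i\ge t_i\}$ and $y_j$ maximizes $p$ on $Y_j$. The truncation can be omitted here because these sets are convex and the points are interior to $K$.

**Definition 4.** A *state* is a triple $z=(p,w,R)$ with $|p|=1$, $w\in\mathbb R^n$, $R\in\sum B_i$ and $w_i\ge E_i(p,0)+\eta$ for all $i$, such that for some $t$, called a *witness*,
$$R\in S(t),\qquad w_i=E_i(p,t_i)\ \text{ for all }i,\qquad p\cdot R=\sum w_i.$$

The set $\mathcal P$ of states is compact. Let $\mathcal P_R$ be its section at $R$, and put
$$\mathcal P(e)=\Big\{z\in\mathcal P:R=\sum e_i,\ w_i=p\cdot e_i\text{ for all }i\Big\}.$$
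For rational $r\in[0,\bar u_i]$, let $\mathcal T_{i,r}=\{z\in\mathcal P:w_i=E_i(p,r)\}$. Let $\mathcal T$ be the union of these countably many compact sets.

**Lemma 1.** *If $e\in B$ and $\mathcal P(e)\not\subseteq\mathcal T$, then $e\in\mathcal W$.*

*Proof of Lemma 1.* Take $z\in\mathcal P(e)\setminus\mathcal T$, a witness $t$, and an allocation (3). Firms maximize profit, and $p\cdot x_i-\sum_j\theta_{ij}\,p\cdot y_j=w_i=p\cdot e_i$.

Suppose that some $x'\succ_i x_i$ is affordable. By (A2) we may take $x'\in K$. Then $E_i(p,\cdot)$ equals $w_i$ throughout the non-degenerate interval $[t_i,u_i(x')]$. This interval contains a rational, so $z\in\mathcal T$, a contradiction. ∎

Next we show that there are many states near $\mathcal P(e)$. For $e\in\operatorname{int}B$, define
$$f_e(z)=\Big(w_1-p\cdot e_1,\dots,w_{n-1}-p\cdot e_{n-1},\ R-\sum e_i\Big)\in\mathbb R^{n-1}\times\mathbb R^\ell.$$
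For $\gamma=(\alpha,\beta)$ in this space, let $e[p,\gamma]$ be the endowment that gives $e_i+\alpha_ip$ to each $i<n$, and $e_n+\beta-\sum\alpha_ip$ to consumer $n$. Since $\sum w_i=p\cdot R$,
$$z\in\mathcal P(e[p,\gamma])\iff f_e(z)=\gamma.\tag{4}$$

**Lemma 2.** *Let $e\in\operatorname{int}B$, $R=\sum e_i$ and $\delta>0$. Then*
$$\dim\{z\in\mathcal P:|f_e(z)|\le\delta\}\ge n+\ell-1,\qquad \dim\{z\in\mathcal P_R:|f_e(z)|\le\delta\}\ge n-1.$$
*In particular, $\mathcal P(e)\neq\emptyset$.*

*Proof of Lemma 2.* We first show that for every continuous $\phi:\mathcal P\to B$, some state $z$ belongs to $\mathcal P(\phi(z))$. Extend $\phi$ continuously to the ambient space, with values in $B$. For $w>E_i(p,0)$, put
$$Q_i(p,w)=\{\xi\in C_i(0):p\cdot\xi\le w,\text{ and }\xi\in C_i(t)\text{ whenever }E_i(p,t)<w\}.$$
This correspondence has a closed graph. With $v_i=\sup\{t:E_i(p,t)<w\}$, its value is $C_i(v_i)\cap\{\xi:p\cdot\xi\le w\}$, which is non-empty and convex. If $v_i<\bar u_i$, then $E_i(p,v_i)=w$.

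Following Bergstrom (1976), let $p$ range over the closed unit ball. For $e'\in B$, the income $p\cdot e_i'+1-|p|$ exceeds $E_i(p,0)$. Kakutani's theorem therefore gives $(p,\xi,e')$ such that

- $\xi_i\in Q_i(p,\ p\cdot e'_i+1-|p|)$ for all $i$;
- $p$ maximizes $q\cdot\sum(\xi_i-e_i')$ over $|q|\le1$;
- $e'=\phi(z)$, where $z=(p,(p\cdot\xi_i)_i,\sum\xi_i)$.

If $\sum(\xi_i-e'_i)\ne0$, then $|p|=1$ and this vector has positive value, contrary to the budgets. So $\sum\xi_i=\sum e_i'$. By the remark after (3), every $v_i<\bar u_i$, and so every budget binds. Summing the budgets gives $|p|=1$. Hence $z\in\mathcal P(e')$, with witness $(v_i)_i$.

We may take $\delta$ so small that $e[p,\gamma]\in B$ whenever $|p|=1$ and $|\gamma|\le\delta$. By (4), the equation $f_e(z)=g(z)$ then has a solution for every continuous $g$ on $\mathcal P$ with $|g|\le\delta$.

Suppose that $A=\{|f_e|\le\delta\}$ had dimension less than $n+\ell-1$. By (D2), there would be a continuous $g$ on $A$ with $|g|\le\delta$ and $g\ne f_e$ everywhere on $A$. Extend $g$ to $\mathcal P$ with the same bound. Any solution of $f_e=g$ must lie in $A$, so there is none, a contradiction.

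The second inequality follows in the same way, with $g$ taking values in $\mathbb R^{n-1}\times\{0\}$. The last assertion follows by compactness. ∎

We turn to the upper bound. For a non-empty compact convex $S\subseteq\mathbb R^m$, define the compact sets
$$N(S)=\{(p,2a-b):|p|=1,\ a,b\in F(S,p)\},\qquad W(S)=\{R:(p,R)\in N(S)\text{ for some }p\}.$$

**Lemma 3.** *We have $\dim N(S)\le m-1$, and $W(S)$ is Lebesgue-null.*

*Proof of Lemma 3.* The fiber of $N(S)$ over $p$ has the dimension of $F(S,p)$. The first claim follows from the theorems of Anderson–Klee and Vaĭnšteĭn, together with (D3).

If $S$ has no interior, then $W(S)$ lies in a hyperplane. Otherwise, consider the convex hull of $0$ and $S\times\{1\}$ in $\mathbb R^{m+1}$. For $a,b\in F(S,p)$, its boundary contains the segment from $\frac12(b,1)$ to $(a,1)$, whose direction is $(2a-b,1)$. By Ewald–Larman–Rogers, $W(S)$ has $\sigma$-finite $\mathcal H^{m-1}$-measure. ∎

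By symmetry it suffices to study $\mathcal T_{1,r}$. Write $s=(s_2,\dots,s_n)$ for the utility levels of the other consumers. Let $\Gamma$ be the compact set of triples $(s,p,R)$ such that, for some $t_1$, the vector $(t_1,s)$ witnesses a state $(p,w,R)\in\mathcal T_{1,r}$. That state is a continuous function of the triple, since $w_1=E_1(p,r)$ and $w_i=E_i(p,s_i)$ for $i\ge2$. Subscripts $R$ denote sections at $R$.

**Lemma 4.**

*(i) $\dim\mathcal T_{1,r}\le\dim\Gamma$, and $\dim(\mathcal T_{1,r})_R\le\dim\Gamma_R$ for every $R$.*

*(ii) If $(s,p,R)\in\Gamma$, then $(p,R)\in N(S(\rho,s))$ for some rational $\rho\in[0,\bar u_1]$.*

*Proof of Lemma 4.* (i) Fix a state in $\mathcal T_{1,r}$, and let $\underline s_i$ be the least level with $E_i(p,\underline s_i)=w_i$. If $s$ belongs to the fiber of $\Gamma$ over this state, so does every $s'$ with $\underline s\le s'\le s$. The fiber is therefore star-shaped about $\underline s$, and the Vietoris–Begle–Alexandroff theorem applies.

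(ii) Let $(t_1,s)$ be a witness, so that $E_1(p,t_1)=E_1(p,r)$. If $t_1\ge r$, then $R\in F(S(r,s),p)$, and we take $\rho=r$.

If $t_1<r$, choose $b\in F(S(r,s),p)$ and let $a=(R+b)/2$. By (2), $a\in S(\rho,s)$ for some rational $\rho\in(t_1,r)$. Since $E_1(p,\cdot)$ is constant on $[t_1,r]$, both $a$ and $b$ lie in $F(S(\rho,s),p)$. Finally, $R=2a-b$. ∎

*Proof of Theorem 1.* By Lemmas 3 and 4(ii) and (D1), the section of $\Gamma$ at each $s$ has dimension at most $\ell-1$. Hurewicz's inequality gives $\dim\Gamma\le n+\ell-2$. By Lemma 4(i) and (D1),
$$\dim\mathcal T\le n+\ell-2.$$
Let $e\in\operatorname{int}B$. By Lemma 2 there are states $z\notin\mathcal T$ with $f_e(z)$ arbitrarily small. By (4) and Lemma 1, the endowments $e[p,f_e(z)]$ then belong to $\mathcal W$, and they are arbitrarily close to $e$. ∎

### 2.5 From Dense to Residual: The Proof of Theorem 2

A continuous map can raise dimension, so the bound on $\dim\mathcal T$ does not yet show that the exceptional endowments are few. We first prove that the gap in dimension persists when the aggregate endowment is fixed. Only this step uses the additional hypothesis.

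**Lemma 5.** *Under the hypotheses of Theorem 2, $\dim\mathcal T_R\le n-2$ for all $R$ outside a meager null set.*

*Proof of Lemma 5.* Let $\Gamma(s,R)=\{p:(s,p,R)\in\Gamma\}$ and $\Lambda_k=\{(s,R):\dim\Gamma(s,R)\ge k\}$. The set $\Lambda_k$ is empty for $k\ge\ell$. We claim that
$$\mathcal H^{n-1+\ell-k}(\Lambda_k)=0\qquad(0\le k\le\ell-1).\tag{5}$$

Granting (5), Eilenberg's inequality and (D3) give $\dim(\Lambda_k)_R\le n-2-k$ for $0\le k\le n-1$ and almost every $R$. For these $R$, Vaĭnšteĭn's theorem and Lemma 4(i) give $\dim(\mathcal T_{1,r})_R\le n-2$. The set of $R$ where this last inequality fails is $\sigma$-compact and null, hence meager. The lemma then follows from (D1). It remains to prove (5).

*The case $k=0$.* The set $\Lambda_0$ is compact. By Lemmas 3 and 4(ii), its section at each $s$ is null. Apply Fubini's theorem.

Now let $k\ge1$ and $(s,R)\in\Lambda_k$. Let $\tau$ be the largest level with $R\in S(\tau,s)$. Let $P$ be the convex cone of vectors that attain their minimum over $S(\tau,s)$ at $R$. Every witness $(t_1,s)$ has $t_1\le\tau$, so $\Gamma(s,R)\subseteq P$. Fix a decomposition (3) of $R\in S(\tau,s)$.

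*One consumer $h$ is smooth.* Every $p\in\Gamma(s,R)$ attains its minimum over $U_h(x_h)$ at $x_h$. If $U_h(x_h)=X_h$, then $w_h=E_h(p,0)$, which Definition 4 excludes. So $\Gamma(s,R)$ has at most one point, and $\Lambda_k$ is in fact empty.

*All marginal costs are finite.* Write $\dim P=d+1$, so that $d\ge k$. We attach three pieces of data to $(s,R)$: a subspace, a finite set of vectors, and an integer.

Choose a unit vector $p_0$ in the relative interior of $P$. If $d=k$, use (D3) to choose it in the interior of $\Gamma(s,R)$, relative to the unit sphere of $\operatorname{span}P$. Choose a rational $d$-dimensional subspace $L$ close to $\operatorname{span}P\cap p_0^\perp$. If $L$ is close enough, then:

- orthogonal projection maps $\operatorname{span}P$ onto $L$;
- $L^\perp$ contains a unit vector $p$ in the relative interior of $P$;
- if $d=k$, this $p$ belongs to $\Gamma(s,R)$.

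The projection of the cone $P$ is therefore all of $L$. So there are a finite set $Q\subseteq P$ of unit vectors and an integer $M$ such that
$$\min_{q\in Q}q\cdot v\le-|v|/M\qquad(v\in L).\tag{6}$$

Condition (1) extends to all $x'\in X_i\cap K$, with a larger $\lambda$. To see this, apply it to $x+\varepsilon(x'-x)$ for a fixed small $\varepsilon$, and use quasi-concavity. Increasing $M$, we obtain
$$E_i(q,t)\ge E_i(q,s_i)-M|t-s_i|\tag{7}$$
for all $q\in Q$, all $t\in[0,\bar u_i]$, and all $i\ge2$ with $s_i\notin\Delta_i$.

Classify the points of $\Lambda_k$ by $L$, by $M$, and by the positions and values of those coordinates $s_i$ that lie in $\Delta_i$. There are countably many classes. Take two points $(s,R)$ and $(s^*,R^*)$ of one class, labeled so that $\tau\le\tau^*$. Then $R^*\in S(\tau,s^*)$. For each $q$ in the set $Q$ of the first point, (7) gives
$$q\cdot R^*\ge E_1(q,\tau)+\sum_{i\ge2}E_i(q,s_i^*)\ge q\cdot R-M\|s^*-s\|_1.$$
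Let $\pi$ be the orthogonal projection onto $L^\perp$, and let $v$ be the component of $R^*-R$ in $L$. By (6),
$$|v|\le M|\pi R^*-\pi R|+M^2\|s^*-s\|_1.$$
Thus each class is the graph of a Lipschitz function of $(s,\pi R)$, a variable with $n-1+\ell-d$ coordinates.

If $d>k$, the class is therefore $\mathcal H^{n-1+\ell-k}$-null. If $d=k$, apply Lemma 4(ii) to $p\in\Gamma(s,R)\cap L^\perp$. It shows that $\pi R\in W(\pi S(\rho,s))$ for some rational $\rho$, where $W$ is formed in $L^\perp$. For each $\rho$, the pairs $(s,\pi R)$ satisfying this condition form a compact set, which is null by Lemma 3 and Fubini's theorem. The class is a Lipschitz graph over a null set, and so is again $\mathcal H^{n-1+\ell-k}$-null. This proves (5). ∎

The final lemma says that generic budget equations have a solution outside any given $\sigma$-compact set of small dimension. Its slicing step adapts the idea behind Nöbeling's (1932) theorem on projections of compact sets.

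**Lemma 6.** *Let $Z$ be a compact set of pairs $(p,w)\in\mathbb R^\ell\times\mathbb R^m$ with $|p|=1$. Let $T\subseteq Z$ be $\sigma$-compact with $\dim T<m$, and let $V\subseteq(\mathbb R^\ell)^m$ be open. Put*
$$Z(e)=\{(p,w)\in Z:p\cdot e_i=w_i\text{ for all }i\}.$$
*Suppose that, for each $e\in V$, every neighborhood of $Z(e)$ in $Z$ has dimension at least $m$. Then $Z(e)\not\subseteq T$ for residually many $e\in V$.*

*Proof of Lemma 6.* The case $m=0$ is trivial. Let $O$ be the union of all open subsets of $Z$ of dimension less than $m$, and put $Z^*=Z\setminus O$. By (D1), $\dim O<m$. Hence $Z(e)$ meets $Z^*$ for every $e\in V$. Again by (D1), every non-empty relatively open subset of $Z^*$ has dimension at least $m$. So $T\cap Z^*$ is meager in $Z^*$.

Consider the locally compact space
$$\mathcal M=\{(z,e)\in Z^*\times V:z\in Z(e)\}.$$
Its projection to $Z^*$ is open, because a nearby $(p',w')$ solves the equations for the nearby endowments $e_i+(w_i'-p'\cdot e_i)p'$. Therefore $\mathcal M_0=\{(z,e)\in\mathcal M:z\notin T\}$ is a dense $G_\delta$ in $\mathcal M$. The other projection, $\kappa:\mathcal M\to V$, is onto.

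*Claim: the image under $\kappa$ of every non-empty open set has non-empty interior.*

Fix $(z^0,e^0)\in\mathcal M$, and let $b$ be the price of $z^0$. Let $V_i$ be the open ball of small radius $3\varepsilon$ about $e_i^0$. For $a\in\mathbb R^\ell$, put
$$h_{i,a}(p,w)=\frac{w_i-p\cdot a}{p\cdot b}.$$
The equation $h_{i,a}=c$ is the $i$th budget equation at the endowment $a+cb$.

Take any compact neighborhood $A$ of $z^0$ in $Z^*$ so small that, on $A$, we have $p\cdot b>0$, and $|h_{i,a}|<2\varepsilon$ whenever $|a-e_i^0|\le\varepsilon$. For $J\subseteq\{1,\dots,m\}$ and $e_J\in\prod_{i\in J}V_i$, let $A(e_J)$ be the subset of $A$ on which the equations indexed by $J$ hold. Put
$$\Omega_J=\{e_J:\dim A(e_J)\ge m-|J|\}.$$
Since $\dim A\ge m$, the set $\Omega_\emptyset$ is the whole one-point space. We show that if $\Omega_J$ is non-meager and $|J|<m$, then $\Omega_{J\cup\{i\}}$ is non-meager for some $i\notin J$.

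Suppose not. By Kuratowski–Ulam, there is $e_J\in\Omega_J$ at which the section $N_i$ of $\Omega_{J\cup\{i\}}$ is meager for every $i\notin J$. By the same theorem, residually many $a$ make $\{c:a+cb\in N_i\}$ meager. For each $i\notin J$, choose $\ell+1$ affinely independent such points $a$ within $\varepsilon$ of $e^0_i$.

The resulting finitely many functions $h_{i,a}$ separate the points of $A(e_J)$. Indeed, they determine $p/(p\cdot b)$, hence $p$, and then $w_i$ for $i\notin J$. For $i\in J$ we have $w_i=p\cdot e_i$. So these functions embed the compact set $A(e_J)$ in a Euclidean space.

Each of them has a dense set of values whose level sets in $A(e_J)$ have dimension at most $m-|J|-2$. Open boxes with faces at these values give a base for $A(e_J)$. By (D1), the boundaries of these basic sets have dimension at most $m-|J|-2$. Hence $\dim A(e_J)\le m-|J|-1$, contrary to $e_J\in\Omega_J$.

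By induction, $\{e\in\prod V_i:A\cap Z(e)\neq\emptyset\}$ is non-meager. It is relatively closed, so it has non-empty interior. This proves the claim.

By the claim, the preimage under $\kappa$ of a meager set is meager. The set $\kappa(\mathcal M_0)$ is analytic. If it were not residual, it would be meager in some non-empty open $V'\subseteq V$. Then $\mathcal M_0$ would be meager in the non-empty open set $\kappa^{-1}(V')$, contrary to Baire's theorem. ∎

*Proof of Theorem 2.* Fix $R$ outside the exceptional set of Lemma 5. Identify $\mathcal P_R$ with the set $Z$ of its coordinates $(p,w_1,\dots,w_{n-1})$. Identify $\{e\in\operatorname{int}B:\sum e_i=R\}$ with the open set $V$ of its first $n-1$ components.

By Lemma 2 and compactness, every neighborhood of $Z(e)$ has dimension at least $n-1$. Lemma 6, with $m=n-1$ and $T=\mathcal T_R$, gives $\mathcal P(e)\not\subseteq\mathcal T$ for residually many $e\in V$. By Lemma 1, these endowments belong to $\mathcal W$.

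The set $\{e\in\operatorname{int}B:\mathcal P(e)\not\subseteq\mathcal T\}$ is analytic, so by Kuratowski–Ulam it is residual in $\operatorname{int}B$. A countable cover of $\Omega$ by sets $\operatorname{int}B$ now gives both assertions. ∎

## 3 Applications to Walrasian Equilibrium Theory

We obtain existence almost everywhere for two classes of economies, and then test the hypotheses on four examples.

### 3.1 On Semi-Algebraic Economies

As in Blume and Zame (1992), semi-algebraicity turns density into a much stronger property.

**Proposition 1.** *Assume (A0)–(A3), and let the consumption sets, production sets and preference relations be semi-algebraic. Then $\Omega\setminus\mathcal W$ lies in the zero set of a non-zero polynomial. In particular, equilibrium exists on an open dense subset of $\Omega$ of full measure.*

*Proof of Proposition 1.* By the Tarski–Seidenberg theorem, $\Omega\setminus\mathcal W$ is semi-algebraic. By Theorem 1 it has empty interior. Every such set lies in an algebraic hypersurface. ∎

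### 3.2 On Hierarchies of Wants

The following preferences are in the tradition of Georgescu-Roegen (1954) and of Day and Robinson (1973).

**Definition 5.** A *hierarchy of concave goals* on $X$ consists of continuous concave functions $g_1,\dots,g_k$ and targets $a_1,\dots,a_k$, with $a_k=+\infty$. The *stage* $\sigma(x)$ of a bundle is the first index $\sigma$ with $g_\sigma(x)<a_\sigma$. Bundles are ranked first by stage, and within stage $\sigma$ by $g_\sigma$.

Let $A_\sigma$ be the closed convex set on which all targets before $\sigma$ are met. If $x$ has stage $\sigma$, then $x'\succeq x$ exactly when $x'\in A_\sigma$ and $g_\sigma(x')\ge g_\sigma(x)$. Strict preference corresponds to strict inequality. So (A1) and (A2) hold. The case $k=1$ is an ordinary concave utility.

**Proposition 2.** *Assume (A0) and (A3), and let every consumer have a hierarchy of concave goals. Then $\Omega\setminus\mathcal W$ has Hausdorff dimension at most $n\ell-1$, and so is Lebesgue-null.*

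*Proof of Proposition 2.* Let $e\in\operatorname{int}B\setminus\mathcal W$. Take a state $(p,w,R)\in\mathcal P(e)$ and an allocation (3). Write $A^i$ and $g^i$ for the set and the goal of the stage of $x_i$, and put $c_i=g^i(x_i)$. Then $x_i$ minimizes $p$ on $\{x\in A^i:g^i(x)\ge c_i\}$.

Some consumer $h$ can afford a better bundle. If $A^h$ contained a point cheaper than $x_h$, mixing a little of it with the better bundle would contradict cost minimization. So $x_h$ minimizes $p$ on all of $A^h$.

Let $J$ be the set of $i\ne h$ with $c_i<\bar c_i:=\max g^i(A^i\cap K)$. Fix the stages, $h$ and $J$; there are finitely many possibilities. Define
$$\hat C_i(c)=\{x\in A^i\cap K:g^i(x)\ge c\}-G_i.$$
For $i\notin J$, use the fixed sets $\hat C_h=(A^h\cap K)-G_h$ and, for $i\neq h$, $\hat C_i=\hat C_i(\bar c_i)$. The set
$$\hat S=\Big\{(c'_J,R'):R'\in\sum_{i\in J}\hat C_i(c'_i)+\sum_{i\notin J}\hat C_i\Big\}\subseteq\mathbb R^{|J|+\ell}$$
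is closed and convex.

For $i\in J$ and $c<\bar c_i$, the function $\min p\cdot\hat C_i(c)$ is finite, concave in $p$ and convex in $c$. It is therefore locally Lipschitz, and it has a subgradient $\lambda_i$ in $c$ at $c_i$. It follows that $(-\lambda_J,p)$ is an inner normal to $\hat S$ at $(c_J,R)$.

The pairs consisting of a point of $\hat S$ and a unit normal there are a Lipschitz image of the convex hypersurface at distance one from $\hat S$. The state $(p,w,R)$ is a locally Lipschitz function of such a pair. Since $|J|\le n-1$, the states in question lie in countably many Lipschitz images of subsets of $\mathbb R^{n+\ell-2}$.

Finally, $e_i=w_ip+\zeta_i$ with $\zeta_i\in p^\perp$ for $i<n$, and $e_n=R-\sum_{i<n}e_i$. This adds $(n-1)(\ell-1)$ parameters, for a total of $n\ell-1$. ∎

### 3.3 On the Continuous Inclusion Property

**Example 1 (no selection, for an open set of endowments).** On $\mathbb R^3_+$, with bundles $(a,b,c)$, take the first goal $\min\{a+b-2,\ c-1\}$ with target $0$, and the second goal $a$. Let the endowment $(\bar a,\bar b,\bar c)\gg0$ satisfy $\bar a+\bar b>2$ and $\bar c<1$. Consider the prices
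$$p^\delta=(1+\delta,\ 1,\ q_\delta),\qquad q_\delta=\frac{(1+\delta)\bar a+\bar b-2}{1-\bar c}.$$
Income is $2+q_\delta$, just enough to meet the target. Demand is $\{(0,2,1)\}$ for $\delta>0$, and $\{(2,0,1)\}$ for $\delta=0$.

So demand has no closed local selection at $p^0$. The continuous inclusion property for affordable improvements also fails, since it would force demand to have a closed graph. Nevertheless, Proposition 2 applies to every exchange economy made up of such consumers.

### 3.4 On the Limits of the Theorems

In the remaining examples there are no firms, and bundles are pairs $(a,b)\in\mathbb R_+^2$.

**Example 2 (some endowments must be excluded).** Let $u_1=a+b$ if $a+b<2$, and $u_1=2+a$ otherwise. Let $u_2=\sqrt{ab}$, and give each consumer the endowment $(1,1)$. The hypotheses of both theorems and both propositions hold.

Consumer 2 has an optimum only if $p\gg0$. If $p_1\le p_2$, consumer 1 demands at least two units of the first good, and consumer 2 demands a positive amount. If $p_1>p_2$, consumer 1 demands $(1,1)$, and consumer 2 does not. There is no equilibrium.

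**Example 3 (quasi-concavity cannot replace (A2)).** A single consumer has $u=a/(1-b)$ if $a+b<1$, and $u=a+b$ otherwise. For $0<t\le1$, the set $\{u\ge t\}$ is $\{a+tb\ge t\}$. So $u$ is usc, quasi-concave and non-satiated.

Take any interior endowment with $a+b<1$, and let $t<1$ be its utility. An equilibrium price must be a positive multiple of $(1,t)$. At that price the better bundle $(0,1)$ is affordable. Existence fails on an open set.

**Example 4 (the other half of continuity cannot replace (A1)).** Let $u_1=a$ if $a\le1$, and $u_1=1+a+b$ otherwise. This function is lower semi-continuous and quasi-concave, and it satisfies (A2) and (A3). Let $u_2=2a+b$. Take interior endowments $(a_i,b_i)$ with $1<a_1<b_2$.

Equilibrium prices must be positive. If $p_1>p_2$, consumer 1 has no optimum. If $p_1\le p_2$, consumer 2 buys none of the second good, and consumer 1 cannot afford all of it. Existence again fails on an open set.

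## 4 Open Questions and Alternative Directions

We have not shown that $\mathcal W$ is residual under (A0)–(A3) alone. The additional hypothesis enters only in Lemma 5, at allocations supported by more than one price. To remove it by this method, one would need to bound the singular points of sums of nested families of convex bodies without any Lipschitz control on the families.

Nor have we shown that $\mathcal W$ has full measure outside the two classes of Section 3. A residual set can be null, and Lemma 6 is an argument about category only.

Finally, completeness and transitivity supply the utility levels that organize the proof. It would be of interest to know whether some form of Theorem 1 holds for the non-ordered preferences for which Yannelis and Prabhakar framed their hypothesis.
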